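\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dof}{dof}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\title{Orthogonal Layers Are Inherently Sequential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks pay for orthogonal weight matrices with many sequential steps, or with expensive operations on the whole matrix.
An auxiliary reflection avoids both costs, but it does not stay orthogonal when its weights move.
We prove that one of these drawbacks is unavoidable.
Divide the $O(d^2)$ weights of a layer evenly among $p$ devices.
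If the layer is orthogonal for all weights and represents every rotation of $\R^d$, then applying it to one vector takes $\Omega(\sqrt p)$ rounds or $\Omega(d^2)$ communication.
This holds for \emph{every} smooth parameterization and \emph{every} smooth algorithm, and it is tight.
For feed-forward networks, we also determine how much an approximate constraint can save.
\end{abstract}

\section{Introduction}
A dense $d\times d$ layer is easy to parallelize: cut the matrix into tiles, multiply all tiles at once, and add the results.
Orthogonal layers have resisted the same treatment.
Products of Householder reflections \citep{hhrnn} and of Givens rotations \citep{hamze} take about $d$ sequential steps.
The matrix exponential \citep{cayley} and blocked Householder products \citep{fasth,cwy} take fewer steps, but they multiply weights by weights, which forces the tiles to exchange far more data.

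\citet{one} asked whether the trade-off between expressiveness and computation time can be escaped.
They showed that a single \emph{auxiliary reflection}
$$f(x)=H(Wx)x,\qquad H(v)=I-2\frac{vv^T}{\|v\|^2},$$
costs one dense product and, with $W=I-U$, agrees with a given orthogonal $U$ wherever $Ux\neq x$.
For general $W$, however, $f$ is nonlinear and its Jacobian is not orthogonal.
The layer then loses the free inverse, the unit determinant and the preserved gradient norms that motivate orthogonality.
So the original question remains: could a more ingenious layer be as parallel as a dense layer, represent every rotation, and stay orthogonal for all weights?

We prove that it cannot.
The bound allows unlimited local computation, arbitrary smooth nonlinearities, and any reuse of a weight by the device that stores it.
It is matched by products of block-diagonal rotations, including the constant in its main term.

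\subsection{Our Results}\label{sec:results}
A \emph{layer} maps an input $x\in\R^d$ and weights $\theta=(\theta_1,\dots,\theta_p)$ to an output $f(\theta,x)\in\R^d$.
Device $j$ stores the block $\theta_j$, which has at most $b$ entries and ranges over a nonempty open set $\Theta_j$.
We write $\Theta=\Theta_1\times\dots\times\Theta_p$.
A host stores $x$, and the layer is evaluated in $k$ rounds.
\begin{itemize}
\item In each round, the host sends each device a \emph{query}, which is a function of $x$ and all earlier answers.
\item Device $j$ returns an \emph{answer}, which is a function of $\theta_j$ and all queries it has received so far.
\item After round $k$, the host outputs a function of $x$ and all answers.
\end{itemize}
Messages are real vectors of fixed, possibly zero, length.
The \emph{communication} $C$ is their total length.
Direct messages between devices can be routed through the host at twice the cost.
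With square tiles, both $Wx$ and $H(Wx)x$ have $k=1$, $b=d^2/p$ and $C=2d\sqrt p$.

Fix one input $x_0$.
We assume the functions above are smooth ($C^\infty$) near the arguments that occur on $\Theta\times\{x_0\}$.
Since $\Theta$ may be tiny, this covers piecewise smooth algorithms on each open piece.
Let
$$U(\theta)=\frac{\partial f}{\partial x}(\theta,x_0),\qquad \dof=\max_{\theta\in\Theta}\ \rank DU(\theta),$$
where $DU$ is the derivative with respect to the weights.
The layer is \emph{orthogonal} if $U(\theta)^TU(\theta)=I$ for all $\theta\in\Theta$.
The main example is $f(\theta,x)=U(\theta)x$.
The number $\dof$ counts the degrees of freedom of the layer.
By Sard's theorem, an orthogonal layer that represents all rotations, or just a set of rotations of positive measure, has $\dof=d(d-1)/2$.

\begin{theorem}\label{thm:main}
Every orthogonal layer with $k$ rounds, communication $C$ and at most $b$ weights per device satisfies
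$$\dof\ \le\ 2C+kd\sqrt{b/2}.$$
\end{theorem}

The first term is needed, since the devices could send their weights to the host.
The second term is asymptotically exact (Section~\ref{sec:sharp}).
In particular, we can determine the number of rounds required for full expressiveness.

\begin{theorem}\label{thm:rounds}
Suppose each of $p$ devices stores at most $d^2/p$ weights.
\begin{enumerate}
\item[(a)] An orthogonal layer that represents every rotation with $C\le d(d-1)/8$ needs $k\ge(1-1/d)\sqrt{p/8}$.
\item[(b)] If $p=\binom m2$, where $m\ge2$ divides $d$, then some orthogonal layer represents every rotation with $k\le\sqrt{8p}$ and $C\le d\sqrt{8p}$.
\end{enumerate}
\end{theorem}

The layer in (b) meets the communication limit in (a) whenever $m\le d/16$.
At the end of this range, each device stores a constant number of weights, and $\Theta(d)$ sequential steps are necessary and sufficient.
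Theorem~\ref{thm:main} also restricts what a single GPU can do in a few passes over its weights (Section~\ref{sec:passes}).

One may instead settle for approximate orthogonality.
We treat this for \emph{feed-forward layers}, which compute
$$z_t=M_t(\theta)h_t,\qquad t=1,\dots,k.$$
Here the matrix $M_t$ is affine in $\theta$, the vector $h_t$ is a smooth function of $(x,z_1,\dots,z_{t-1})$, and the output is a smooth function of $(x,z_1,\dots,z_k)$.
We call $k$ the depth and the entries of $z_1,\dots,z_k$ the neurons.
An auxiliary reflection has depth one and $d$ neurons.

Such a layer is an \emph{$\varepsilon$-parameterization} if its weights range over a convex set $\Theta$ and two conditions hold in spectral norm.
First, $\|U(\theta)^TU(\theta)-I\|\le\varepsilon$ on $\Theta$.
Second, there are weights $\theta(A)\in\Theta$, depending continuously on a skew-symmetric $A$ with $\|A\|\le\pi$, such that $\|U(\theta(A))-e^A\|\le1/2$.
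Every rotation has the form $e^A$ for such an $A$.

\begin{theorem}\label{thm:approx}
Every $\varepsilon$-parameterization of depth $k\ge1$ with fewer than $d(d-1)/2$ neurons has $\varepsilon\ge(6k)^{-2k}$.
For each $k\ge20$, there is one of depth $k$ with $kd$ neurons and $\varepsilon=(20/k)^{2k}$.
\end{theorem}

At width $d$, exact orthogonality therefore needs depth at least $(d-1)/2$.
Below that depth, error $\varepsilon$ costs $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ sequential products.

Section~\ref{sec:lower} proves Theorem~\ref{thm:main}, Section~\ref{sec:apps} proves Theorem~\ref{thm:rounds}, and Appendix~\ref{app:approx} proves Theorem~\ref{thm:approx}.

\section{The Lower Bound}\label{sec:lower}
\subsection{Background}
The rank of the derivative of a smooth map is lower semicontinuous.
It is therefore maximal on an open set, and locally constant on a dense open set.
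We also use the \emph{constant rank theorem} \citep{lee}: if $DF$ has constant rank near a point, then $F$ is linear in suitable local coordinates on its domain and target.
This has two consequences near that point.
The level set is a submanifold with tangent space $\ker DF$, and $F$ maps a neighborhood submersively onto an embedded submanifold.

We will twice \emph{freeze} a list of messages, that is, restrict to the weights that leave these messages unchanged.
The following lemma says that freezing $n$ numbers costs at most $n$ degrees of freedom.
A \emph{restriction} is a smooth map
$$\phi(\xi)=(\phi_1(\xi_1),\dots,\phi_p(\xi_p))\in\Theta,$$
where each $\xi_j$ ranges over an open neighborhood of $0$ in a Euclidean space of dimension at most $b$.

\begin{lemma}\label{lem:freeze}
Let $F:\Theta\to\R^n$ be smooth with constant rank near $\theta^*$, and suppose its level set through $\theta^*$ is a product $Z=Z_1\times\dots\times Z_p$.
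Then there is a restriction $\phi$ with values in $Z$ such that $\phi(0)=\theta^*$ and
$$\rank D(U\circ\phi)(0)\ge\rank DU(\theta^*)-n.$$
\end{lemma}
\begin{proof}
There is a smooth map $\psi$ into $Z$ with $\psi(0)=\theta^*$ and $\im D\psi(0)=\ker DF(\theta^*)$.
Its $j$-th block $\psi_j$ has values in $Z_j$.
Let $\phi_j$ be $\psi_j$ restricted to a linear complement of $\ker D\psi_j(0)$, which has dimension at most $b$.
Then $\im D\phi(0)=\prod_j\im D\psi_j(0)$.
This space contains $\ker DF(\theta^*)$, so it has codimension at most $n$.
\end{proof}

\subsection{Each Device Rotates a Small Subspace (Proof Sketch)}
Theorem~\ref{thm:main} is easy when each round rotates disjoint groups of coordinates, because only $d$ coordinates are available per round.
A general layer looks nothing like this.
Its hidden states may be much wider than $d$, its devices need not apply rotations, and errors made early may cancel later.
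We show that, at a cost of $2C$ degrees of freedom, every orthogonal layer obeys the same budget of $d$ dimensions per round.

\begin{theorem}\label{thm:structure}
For every orthogonal layer there are a restriction $\phi$ and subspaces $E_1,\dots,E_p\subseteq\R^d$ such that $\widetilde U=U\circ\phi$ has the following properties.
\begin{enumerate}
\item[(a)] $\rank D\widetilde U(0)\ge\dof-2C$.
\item[(b)] If $\xi_i=0$ for all $i\ne j$, then $\widetilde U(\xi)\widetilde U(0)^T$ fixes every vector orthogonal to $E_j$.
\item[(c)] $\sum_j\dim E_j\le kd$.
\end{enumerate}
\end{theorem}

The proof has four steps.
Freezing the answers makes the algorithm linear (Section~\ref{sss:linear}).
Freezing one forward and backward pass of the linear algorithm gives a vector space of message lists, which splits over the devices and is stable under the remaining changes of weights (Section~\ref{sss:tangent}).
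On this space, $\|\text{output}\|^2-\|\text{input}\|^2$ is a sum of quadratic forms, one for each device (Section~\ref{sss:conserve}).
Finally, these forms and the order of the rounds give each device one subspace per round, and subspaces from the same round are orthogonal (Section~\ref{sss:rounds}).

\subsection{Proofs}
\subsubsection{Freezing the Answers Makes the Algorithm Linear}\label{sss:linear}
Stack all queries in a vector $q$ and all answers in a vector $a$.
Let $q_j$ and $a_j$ be the parts that belong to device $j$, over all rounds.
A layer is \emph{linear} if it computes its output $y$ by
\begin{equation}\label{eq:linear}
q=Bx+Ga,\qquad a_j=J_j(\theta_j)q_j,\qquad y=Px+Na,
\end{equation}
where $B,G,P,N$ are constant matrices and $J_j$ is smooth in $\theta_j$.
These matrices are \emph{causal}: $G$ sends answers of round $t$ only to queries of later rounds, and $J_j$ sends queries of round $t$ only to answers of round $t$ or later.

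\begin{lemma}\label{lem:linear}
For every orthogonal layer there is a restriction $\phi$ with $\rank D(U\circ\phi)(0)\ge\dof-C$, such that $(\xi,x)\mapsto U(\phi(\xi))x$ is computed by a linear layer with the same $k$ and $C$.
\end{lemma}
\begin{proof}
Let $F(\theta)$ be the vector of all answers on input $x_0$.
Choose $\theta^*$ such that $\rank DU(\theta^*)=\dof$ and $F$ has constant rank nearby.
Let $q^*$ and $a^*$ be the messages at $(\theta^*,x_0)$.
Let $Z_j$ be the set of $\theta_j$ for which device $j$ answers $a_j^*$ to the queries $q_j^*$.
Induction on the rounds shows that $F(\theta)=a^*$ if and only if $\theta_j\in Z_j$ for all $j$.
So Lemma~\ref{lem:freeze} applies with $n\le C$ and gives $\phi$.

For all $\xi$, the messages at $(\phi(\xi),x_0)$ equal $q^*$ and $a^*$.
Differentiate the algorithm with respect to $x$.
The Jacobians of the host's functions are evaluated at $(x_0,a^*)$, so they are constant.
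The Jacobian of $a_j$ with respect to $q_j$ is evaluated at $(\phi_j(\xi_j),q_j^*)$, so it depends only on $\xi_j$.
The chain rule therefore has the form \eqref{eq:linear}.
\end{proof}

From here until the proof of Theorem~\ref{thm:structure}, we consider a linear orthogonal layer and again call its weights $\theta$.

\subsubsection{Freezing Backpropagation Gives an Invariant Space}\label{sss:tangent}
A \emph{transcript} is any triple $\tau=(x,a,\mu)\in\R^{d+C}$, where $a$ has the shape of the answers and $\mu$ has the shape of the queries.
It determines the vectors
$$q=Bx+Ga,\qquad y=Px+Na,\qquad \lambda=N^Ty+G^T\mu.$$
All of these are linear in $\tau$, and we write $x(\tau)$ or $y(\tau)$ when the transcript must be named.
Define
$$\rho_j(\theta_j)\tau=\big(a_j-J_j(\theta_j)q_j,\ \ \mu_j-J_j(\theta_j)^T\lambda_j\big),\qquad
\Lambda_\theta\tau=\big(x,\rho_1(\theta_1)\tau,\dots,\rho_p(\theta_p)\tau\big).$$
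We say that $\tau$ \emph{obeys} $\theta_j$ if $\rho_j(\theta_j)\tau=0$.

The linear map $\Lambda_\theta$ is invertible.
Indeed, given $\Lambda_\theta\tau$, causality lets us solve for $a$ from the first round to the last, and then for $\mu$ from the last round to the first.
The transcript
$$\Psi(\theta,x)=\Lambda_\theta^{-1}(x,0,\dots,0)$$
records a forward pass on $x$ followed by backpropagation of the output.
Let $J$ be block diagonal with blocks $J_j(\theta_j)$, so that $U=P+NJ(I-GJ)^{-1}B$.
The transcript $\Psi(\theta,x)$ has $y=Ux$ and $\mu=(I-J^TG^T)^{-1}J^TN^Ty$.
Hence $P^Ty+B^T\mu=U^TUx$, and orthogonality becomes a \emph{linear} equation on the image of $\Psi$:
\begin{equation}\label{eq:return}
P^Ty+B^T\mu=x.
\end{equation}

Choose $(\theta^*,x^*)$ such that $DU(\theta^*)$ has maximal rank and $\Psi$ has constant rank nearby.
Let
$$\tau^*=\Psi(\theta^*,x^*),\qquad Z_j=\{\theta_j\in\Theta_j:\tau^*\text{ obeys }\theta_j\},\qquad Z=Z_1\times\dots\times Z_p.$$
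Then $\Psi(\theta,x^*)=\tau^*$ if and only if $\theta\in Z$.
The map $\Psi$ sends a neighborhood of $(\theta^*,x^*)$ submersively onto an embedded submanifold.
Shrink the sets $\Theta_j$, and with them the sets $Z_j$, so that $\Theta\times\{x^*\}$ lies in this neighborhood.
Let $\V\subseteq\R^{d+C}$ be the tangent space of the submanifold at $\tau^*$.
Then
\begin{equation}\label{eq:same}
\im D\Psi(\theta,x^*)=\V\qquad\text{for every }\theta\in Z.
\end{equation}
Since \eqref{eq:return} is linear, it holds on all of $\V$.

\begin{lemma}\label{lem:split}
For $\theta\in Z$ we have $\Lambda_\theta\V=\R^d\times S_1(\theta_1)\times\dots\times S_p(\theta_p)$, where the subspace $S_j(\theta_j)$ depends only on $\theta_j$.
\end{lemma}
\begin{proof}
Differentiate $\Lambda_\theta\Psi(\theta,x)=(x,0,\dots,0)$ at $(\theta,x^*)$ in a direction $(\dot\theta,\dot x)$.
Write $\dot J_j=DJ_j(\theta_j)\dot\theta_j$, and let $q^*,\lambda^*$ be the vectors determined by $\tau^*$.
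Since $\Psi(\theta,x^*)=\tau^*$, we get
$$\Lambda_\theta\,D\Psi(\theta,x^*)(\dot\theta,\dot x)=\Big(\dot x,\ \big(\dot J_jq_j^*,\ \dot J_j^T\lambda_j^*\big)_{j=1}^p\Big).$$
The directions $\dot x,\dot\theta_1,\dots,\dot\theta_p$ vary independently, so the claim follows from \eqref{eq:same}.
\end{proof}

Pulling the factors back by $\Lambda_{\theta^*}$ gives a decomposition
$$\V=R_0\oplus R_1\oplus\dots\oplus R_p.$$
Here $R_0=\{\Psi(\theta^*,x):x\in\R^d\}$.
For $j\ge1$, the space $R_j$ consists of the transcripts in $\V$ that have $x=0$ and obey $\theta_i^*$ for all $i\ne j$.
Let $\V_j$ be the sum of all summands other than $R_j$, including $R_0$.
It consists of the transcripts in $\V$ that obey $\theta_j^*$.

We next sort these spaces by time.
For $j\ge1$ and $1\le t\le k+1$, let $R_j^t$ consist of the transcripts in $R_j$ in which the answers of all devices vanish in all rounds before $t$.
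Thus $R_j^1=R_j$, and $y=0$ on $R_j^{k+1}$.
Put
$$\V_j^0=\V_j,\qquad \V_j^t=\bigoplus_{i\notin\{0,j\}}R_i^t\quad(1\le t\le k).$$
Both $R_j^t$ and $\V_j^t$ decrease as $t$ grows.

A \emph{move of device $j$} is a point $\theta\in Z$ that agrees with $\theta^*$ outside block $j$.
Its \emph{effect} is the linear map
$$\Delta\tau=\Lambda_\theta^{-1}\Lambda_{\theta^*}\tau-\tau,\qquad\tau\in\V_j.$$

\begin{lemma}\label{lem:move}
Let $\theta$ be a move of device $j$ with effect $\Delta$, and let $\tau\in\V_j^t$ with $0\le t\le k$.
Then $\tau+\Delta\tau$ obeys $\theta_j$, and $\Delta\tau\in R_j^{t+1}$.
\end{lemma}
\begin{proof}
Let $\tau'=\tau+\Delta\tau$, so that
\begin{equation}\label{eq:residual}
\Lambda_\theta\tau'=\Lambda_{\theta^*}\tau.
\end{equation}
Block $j$ of the right side is zero, so $\tau'$ obeys $\theta_j$.
For $i\ne j$, block $i$ lies in $S_i(\theta_i^*)=S_i(\theta_i)$.
Lemma~\ref{lem:split} now gives $\tau'\in\V$.
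By \eqref{eq:residual}, the difference $\tau'-\tau$ has $x=0$ and obeys $\theta_i^*$ for all $i\neq j$.
So $\Delta\tau\in R_j$, which settles the case $t=0$.

Let $t\ge1$.
Then $x=0$ in both transcripts, and the answers of $\tau$ vanish before round $t$.
We show by induction that $\tau$ and $\tau'$ have the same answers in each round $s\le t$.
If their answers agree before round $s$, then these answers vanish, so all queries up to and including round $s$ vanish in both transcripts.
In round $s$, the expression $a_i-J_iq_i$ then reduces to $a_i$ on both sides of \eqref{eq:residual}, for every device $i$.
Hence the answers agree in round $s$.
\end{proof}

\subsubsection{Orthogonality Splits into Local Conservation Laws}\label{sss:conserve}
For each device, define a quadratic form on transcripts by
$$Q_j(\tau)=\lambda_j^Ta_j-\mu_j^Tq_j.$$
Let $Q_j(\tau,\tau')$ be the symmetric bilinear form with $Q_j(\tau,\tau)=Q_j(\tau)$.

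\begin{lemma}\label{lem:conserve}
Let $i,j\ge1$ be distinct, and let $\Delta$ be the effect of a move of device $j$. Then
\begin{align}
y(r)^Ty(r')&=Q_j(r,r')+Q_i(r,r') &&\text{for }r\in R_j,\ r'\in R_i,\label{eq:cross}\\
y(r)^Ty(r')&=Q_j(r,r') &&\text{for }r\in R_j,\ r'\in R_0\oplus R_j,\label{eq:self}\\
\|y(\Delta\tau)\|^2&=-2Q_j(\Delta\tau,\tau) &&\text{for }\tau\in\V_j.\label{eq:energy}
\end{align}
\end{lemma}
\begin{proof}
For $\tau\in\V$, the terms $\mu^TGa$ cancel in the sum of the forms, and \eqref{eq:return} gives
$$\sum_{l=1}^pQ_l(\tau)=y^TNa-\mu^TBx=\|y\|^2-(P^Ty+B^T\mu)^Tx=\|y\|^2-\|x\|^2.$$
Polarizing and using $x(r)=0$, we get $y(r)^Ty(r')=\sum_lQ_l(r,r')$ for all $r\in R_j$ and $r'\in\V$.

If $\tau$ obeys some $\theta_l$, then $Q_l(\tau)=\lambda_l^TJ_lq_l-(J_l^T\lambda_l)^Tq_l=0$.
In particular, the bilinear form $Q_l$ vanishes on $\V_l\times\V_l$.
This removes all other terms from the sum and proves \eqref{eq:cross} and \eqref{eq:self}.

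Finally, let $\tau\in\V_j$.
Then $Q_j(\tau)=0$.
By Lemma~\ref{lem:move}, also $Q_j(\tau+\Delta\tau)=0$ and $\Delta\tau\in R_j$.
So $2Q_j(\Delta\tau,\tau)+Q_j(\Delta\tau)=0$, and $Q_j(\Delta\tau)=\|y(\Delta\tau)\|^2$ by \eqref{eq:self}.
\end{proof}

\subsubsection{Each Round Contributes at Most $d$ Dimensions}\label{sss:rounds}
For $1\le t\le k$, define
$$K_j^t=\{r\in R_j^t:\ Q_j(r,\tau)=0\text{ for all }\tau\in\V_j^t\},\qquad E_j^t=y(K_j^t),\qquad E_j=E_j^1+\dots+E_j^k.$$
The next lemma shows that these subspaces are small.
The one after it shows that they contain everything a device can change.

\begin{lemma}\label{lem:small}
For each $t$, the subspaces $E_1^t,\dots,E_p^t$ are mutually orthogonal. Hence $\sum_j\dim E_j\le kd$.
\end{lemma}
\begin{proof}
Let $r\in K_j^t$ and $r'\in K_i^t$ with $i\ne j$.
Then $r'\in\V_j^t$ and $r\in\V_i^t$, so both terms on the right of \eqref{eq:cross} vanish.
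Thus $\sum_j\dim E_j^t\le d$ for each of the $k$ rounds.
\end{proof}

\begin{lemma}\label{lem:fix}
If $\theta$ is a move of device $j$ and $z\perp E_j$, then $U(\theta)U(\theta^*)^Tz=z$.
\end{lemma}
\begin{proof}
Let $x=U(\theta^*)^Tz$ and $\tau_0=\Psi(\theta^*,x)\in R_0$, so that $y(\tau_0)=z$.
The effect $\Delta$ of the move satisfies $\tau_0+\Delta\tau_0=\Psi(\theta,x)$.
It therefore suffices to prove $y(\Delta\tau_0)=0$.

Fix $1\le t\le k$.
By \eqref{eq:self}, the functional $r\mapsto Q_j(r,\tau_0)$ on $R_j^t$ equals $y(r)^Tz$, so it vanishes on $K_j^t$.
But $K_j^t$ is the common kernel of the functionals $Q_j(\cdot,\tau)$ on $R_j^t$ with $\tau\in\V_j^t$, and these functionals form a vector space.
So our functional is one of them: there is $\tau_t\in\V_j^t$ with
$$Q_j(r,\tau_t)=Q_j(r,\tau_0)\qquad\text{for all }r\in R_j^t.$$

For $0\le t<k$, let $\sigma_t=\tau_t-\tau_{t+1}\in\V_j^t$.
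Then $Q_j(r,\sigma_t)=0$ for all $r\in R_j^{t+1}$.
By Lemma~\ref{lem:move} we may take $r=\Delta\sigma_t$, and \eqref{eq:energy} gives
$$\|y(\Delta\sigma_t)\|^2=-2Q_j(\Delta\sigma_t,\sigma_t)=0.$$
Moreover $\Delta\tau_k\in R_j^{k+1}$, so $y(\Delta\tau_k)=0$.
Since $\tau_0=\sigma_0+\dots+\sigma_{k-1}+\tau_k$, linearity gives $y(\Delta\tau_0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Lemma~\ref{lem:linear} gives a linear orthogonal layer with at least $\dof-C$ degrees of freedom.
Apply the construction above to this layer, and let $F(\theta)\in\R^C$ be the part $(a,\mu)$ of $\Psi(\theta,x^*)$.
Since the first component of $\Psi$ is $x$, we have $\rank D\Psi(\theta,x^*)=d+\rank DF(\theta)$.
So $F$ has constant rank near $\theta^*$, and its level set is the product $Z$.

Lemma~\ref{lem:freeze} gives a second restriction, centered at $\theta^*$ and with values in $Z$, which loses at most $C$ more degrees of freedom.
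Let $\phi$ be the composition of the two restrictions.
This proves (a).
Changing only $\xi_j$ is a move of device $j$, so (b) is Lemma~\ref{lem:fix}.
Part (c) is Lemma~\ref{lem:small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d_j=\dim E_j$, and let $X$ be a derivative of $\widetilde U$ at $0$ in a direction from block $j$.
By Theorem~\ref{thm:structure}(b), the skew-symmetric matrix $X\widetilde U(0)^T$ vanishes on $E_j^\perp$.
Such matrices form a space of dimension $\binom{d_j}2$.
Block $j$ therefore contributes at most
$$\min\{b,\ d_j^2/2\}\le d_j\sqrt{b/2}$$
to the rank of $D\widetilde U(0)$.
Summing over $j$ and using (a) and (c) gives $\dof-2C\le kd\sqrt{b/2}$.
\end{proof}

\paragraph{Remark.}
The obstruction comes from the positivity of the norm, which we used in Lemmas~\ref{lem:small} and~\ref{lem:fix}.
It disappears for indefinite forms.
For skew-symmetric $A$, the layer $(x_1,x_2)\mapsto(x_1+Ax_2,\,x_2)$ preserves $x_1^Tx_2$.
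It has $\binom{d/2}{2}$ degrees of freedom, and it runs in one round with communication $O(d\sqrt p)$.

\section{Constructions and Consequences}\label{sec:apps}
\subsection{Representing Every Rotation}
\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
For (a), Theorem~\ref{thm:main} gives $d(d-1)/4\le kd\sqrt{d^2/(2p)}$, which rearranges to the claim.

For (b), we use a block version of the parallel Givens schedule of \citet{sameh}.
Let $s=d/m$ and view a rotation as an $m\times m$ array of $s\times s$ blocks.
We reduce it to the identity in steps $(c,i)$, taken for $c=1,\dots,m-1$ and, for each $c$, in the order $i=m,\dots,c+1$.
Step $(c,i)$ multiplies block rows $i-1$ and $i$ by an element of $SO(2s)$.

For $i>c+1$, choose this element to clear block $(i,c)$.
This is possible because a $2s\times s$ matrix has rank at most $s$.
For $i=c+1$, the remaining part of block column $c$ has orthonormal columns, and we rotate it to $\binom{I}{0}$.
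By orthogonality, this also clears the rest of block row $c$.
At the last step, the remaining $2s\times2s$ block lies in $SO(2s)$, and we multiply by its inverse.

Schedule step $(c,i)$ at time $m-i+2c-1\in\{1,\dots,2m-3\}$.
Two steps share a block row only if their values of $i$ differ by at most one.
Such steps get different times, in their original order.
Reversing the schedule therefore writes every rotation as a product of $2m-3$ block-diagonal rotations of a fixed shape.

Give each of the $\binom m2$ steps its own device, which applies the exponential of a skew-symmetric $2s\times2s$ matrix.
Then $b=s(2s-1)\le d^2/p$, $k=2m-3$ and $C=4sp=2d(m-1)$.
The stated bounds follow from $2(m-1)\le\sqrt{8p}$.
\end{proof}

\subsection{The Constant Is Sharp}\label{sec:sharp}
Let $s$ be prime, let $d=s^r$, and label the coordinates by the points of $\mathbb F_s^r$.
Choose any $k\le(d-1)/(s-1)$ distinct directions.
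In round $t$, split the coordinates into the lines with direction $t$.
Give each line its own device, which applies the exponential of a skew-symmetric $s\times s$ matrix.
Then $b=\binom s2$ and $C=2kd$.

Two points lie on only one line.
At $\theta=0$, different weights therefore move different entries of $U$, and $\dof=kd(s-1)/2$.
The upper bound from Theorem~\ref{thm:main} is at most $kd(s+8)/2$.
So the theorem is tight to within a factor $1+9/(s-1)$, for all these $k$ and $d$.

\subsection{Passes over the Weights on One GPU}\label{sec:passes}
Let the weights be a $d\times d$ matrix $W$.
A \emph{pass} computes all row sums, or all column sums, of a matrix with entries
$$g_{ij}(W_{ij},u_i,v_j).$$
The smooth functions $g_{ij}$ are arbitrary and may change between passes.
The vectors $u,v\in\R^d$, and the final output, are smooth functions of $x$ and the results of earlier passes.
This includes products with $W$ and $W^T$, masks, row norms, and entrywise functions such as $\sin W_{ij}$.
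An auxiliary reflection uses one pass.

\begin{corollary}
An orthogonal layer that represents every rotation needs at least $(d-1)/(14\lceil\sqrt d\,\rceil)$ passes.
\end{corollary}
\begin{proof}
Let $s=\lceil\sqrt d\,\rceil$.
Cut the rows and the columns into at most $s$ groups of size at most $s$, and regard each tile as a device, so $b\le s^2$.
A pass takes one round, in which each tile receives its parts of $u$ and $v$ and returns its partial sums.
Thus $k$ passes have $C\le3kds$, and Theorem~\ref{thm:main} gives $d(d-1)/2\le7kds$.
\end{proof}

\section{Related Work}
\paragraph{Orthogonal Parameterizations.}
Householder products \citep{hhrnn} and the matrix exponential \citep{cayley} are standard ways to obtain orthogonal matrices from unconstrained weights.
\citet{fasth} and \citet{cwy} reduce the sequential work in Householder products by using matrix-matrix operations.
\citet{hamze} arranges all Givens rotations in about $d$ parallel steps by a round-robin schedule, and Section~\ref{sec:sharp} uses a block analogue of that schedule.
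\citet{soc} obtain approximately orthogonal layers by truncating the exponential series.
On $\|A\|\le\pi$, truncation at degree $k$ has error $k^{-(1+o(1))k}$, while the optimum in Theorem~\ref{thm:approx} is $k^{-(2+o(1))k}$.

\paragraph{Lower Bounds.}
The earlier bounds we know of fix more of the problem.
\citet{wisdom} and \citet{frerix} fix a family of orthogonal or unitary factors and use dimension or covering arguments.
\citet{solomonik} prove trade-offs between synchronization and communication for algorithms with a given dependency structure.
\citet{abelson} and \citet{luo} study smooth or algebraic messages for computing a given function, and our model is of their kind.
In Theorem~\ref{thm:main}, the designer chooses the function $U(\theta)$ as well as the algorithm.
Counting parameters gives nothing here, since a one-round layer already has $d^2$ of them.

\paragraph{Similar Ideas.}
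The product structure of a frozen set is the rectangle property from communication complexity \citep{yao}.
The use of a tangent space that stays constant along a level set is related to the argument of \citet{flanders} for spaces of matrices of bounded rank.
The identity for $\sum_jQ_j$ is a form of Tellegen's theorem for a network and its adjoint \citep{tellegen}.
The subspaces $E_j^t$ play the role of the antichains in the theorem of \citet{mirsky}.
In Theorem~\ref{thm:approx}, we combine continuous parameter selection with the Borsuk--Ulam theorem as in \citet{devore}, and the upper bound uses the filter polynomials of \citet{butterworth}.

\section{Conclusion}
An orthogonal layer has at most $2C+kd\sqrt{b/2}$ degrees of freedom.
Unless it communicates a constant fraction of a full matrix, a fully expressive layer needs $\Omega(\sqrt p)$ rounds on $p$ devices, and block rotations attain this bound.
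The auxiliary reflection therefore could not have kept orthogonality along with its speed.

Theorem~\ref{thm:main} concerns exact orthogonality for unconstrained weights, each initially stored on one device.
It is not a lower bound for unrestricted arithmetic circuits.
It leaves room for methods that keep a matrix orthogonal inside the optimizer, and for methods that spread $\Theta(d^2)$ communication over a large batch.

\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
\subsubsection{Lower Bound}
We use three classical facts.
The Borsuk--Ulam theorem says that a continuous map $S^l\to\R^n$ with $l\ge n$ takes the same value at some antipodal pair.
The other two concern a real polynomial $g$ of degree at most $l$ and a number $R\ge1$ \citep{borwein}:
$$\max_{[-R,R]}|g|\le(2R)^l\max_{[-1,1]}|g|,\qquad\qquad
|g'(s)|\le\frac{l}{\sqrt{R^2-s^2}}\max_{[-R,R]}|g|\quad\text{for }|s|<R.$$
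These are the inequalities of Chebyshev and Bernstein, respectively.
Taking inner products with unit vectors extends the second to vector-valued polynomials.

The skew-symmetric matrices with $\|A\|=\pi/2$ form a sphere of dimension $d(d-1)/2-1$.
Map each such $A$ to the values of all neurons at $(\theta(A),x_0)$.
This map is continuous, and there are at most $d(d-1)/2-1$ neurons.
So for some $A$, the weights $\theta_+=\theta(A)$ and $\theta_-=\theta(-A)$ give the same neurons $z_t^*$, and hence the same vectors $h_t^*$.
Since $A$ has eigenvalues $\pm i\pi/2$, we have $\|e^A-e^{-A}\|=2$.
Therefore some unit vector $v$ satisfies
\begin{equation}\label{eq:far}
\|U(\theta_+)v-U(\theta_-)v\|\ge1.
\end{equation}

For $s\in[-1,1]$, let $\theta_s=\frac{1+s}2\theta_++\frac{1-s}2\theta_-\in\Theta$.
Since $M_t$ is affine, $M_t(\theta_s)h_t^*=z_t^*$.
By induction on $t$, the neurons at $x_0$ are constant along this segment.
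The Jacobians of all nonlinearities are then constant too.
By the chain rule, $\partial z_t/\partial x$ is a polynomial in $s$ of degree at most $t$.
So $g(s)=U(\theta_s)v$ is a polynomial of degree at most $k$, which we extend to all real $s$.

The polynomial $\|g\|^2-1$ has degree at most $2k$, and its absolute value is at most $\varepsilon$ on $[-1,1]$.
Suppose $\varepsilon<(6k)^{-2k}$.
Chebyshev's inequality gives $\|g\|<\sqrt2$ on $[-3k,3k]$.
Bernstein's inequality then gives
$$\|g'(s)\|<\frac{\sqrt2\,k}{\sqrt{9k^2-1}}\le\frac12\qquad\text{for }|s|\le1.$$
Hence $\|g(1)-g(-1)\|<1$, which contradicts \eqref{eq:far}. \qed

\subsubsection{Upper Bound}
For $l=1,\dots,k$, let $\alpha_l=(2l-1)\pi/(2k)$ and $\zeta_l=-\sin\alpha_l+i\cos\alpha_l$.
The Butterworth polynomial
$$\beta(z)=\prod_{l=1}^k(1-z/\zeta_l)$$
has real coefficients, because its roots are closed under conjugation.
The numbers $-\zeta_l^2$ are the $k$-th roots of $-1$, so $\beta(z)\beta(-z)=1+(-z^2)^k$.
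For real $s$ we can therefore write
$$\beta(is)=\sqrt{1+s^{2k}}\;e^{i\omega(s)}$$
with $\omega$ smooth and odd.

Let $\Theta$ be the convex set of skew-symmetric $W$ with $\|W\|\le20/k$, and let $f(W,x)=\beta(W)x$.
Horner's rule computes $f$ with depth $k$ and $kd$ neurons.
The matrix $W$ is normal with eigenvalues $is$, where $|s|\le20/k$.
Hence $\|\beta(W)^T\beta(W)-I\|\le(20/k)^{2k}=\varepsilon$.

It remains to choose weights for each rotation. For $|s|\le1$,
$$\omega'(s)=\sum_{l=1}^k\frac{\sin\alpha_l}{|is-\zeta_l|^2}\ \ge\ \frac14\sum_{l=1}^k\sin\alpha_l=\frac1{4\sin(\pi/(2k))}\ \ge\ \frac k{2\pi}.$$
Since $k\ge20$, we get $\omega(20/k)\ge10/\pi>\pi$.
So $\omega$ has a continuous odd inverse from $[-\pi,\pi]$ into $[-20/k,20/k]$.

Given a skew-symmetric $A$ with $\|A\|\le\pi$, keep its eigenspaces and replace each eigenvalue $it$ by $i\omega^{-1}(t)$.
The resulting matrix $W(A)$ is real and skew-symmetric because $\omega^{-1}$ is odd.
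It lies in $\Theta$, and it is continuous in $A$ by the continuous functional calculus.
The corresponding eigenvalue of $\beta(W(A))$ is $\sqrt{1+s^{2k}}\,e^{it}$ with $s=\omega^{-1}(t)$.
Therefore
$$\|\beta(W(A))-e^A\|\le\sqrt{1+\varepsilon}-1\le\varepsilon/2\le1/2,$$
and $f$ is an $\varepsilon$-parameterization. \qed

\end{document}
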